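# Nash Social Welfare for Drifting Bandits: Tight Trajectory-wise Regret and a Threshold for the Positivity Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-wise Nash regret evaluates a bandit algorithm by the geometric mean of the mean rewards along its sample path. For $k$ stationary arms with means at least $\mu_{\min}$, Ghosh (2026) bounds it by $\tilde O(\sqrt{k/T})$, and the floor $\mu_{\min}$ costs only a logarithm in a lower-order term. We determine how far this guarantee extends when each mean may move by $\eta\ge 1/T$ per round and the benchmark remains the best fixed arm.

There is a threshold at $\eta=\mu_{\min}^2$. If $\eta$ is above it by any power of $T$, the minimax regret is bounded away from zero. If $\eta$ is below it by any power of $T$, the minimax regret is
$$
\Big(\frac{k}{\mu_{\min}T}\Big)^{1/2}+\Big(\frac{k\eta}{\mu_{\min}^{3}T}\Big)^{2/5}+\Big(\frac{k^{3}\eta^{7}}{\mu_{\min}^{17}T^{3}}\Big)^{1/8}+\frac{\eta^{2}}{\mu_{\min}^{2}},
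$$
capped at one and up to logarithmic factors. This holds in expectation and with high probability. For Lipschitz means and $\mu_{\min}=T^{-\alpha}$, the regret exponent has three linear pieces and then jumps from $3/16$ to $0$ at $\alpha=1/2$. The matching algorithm uses a biased estimator of log-welfare, and it pays for part of the bias with the gains of a play-the-winner rule.

## 1 Introduction

A learner faces $k$ arms for $T$ rounds. In round $t$ it pulls an arm $I_t$ and observes a reward in $[0,1]$ with mean $\mu_{t,I_t}$. When each round serves a different person, a natural measure of performance is the Nash Social Welfare, the geometric mean of the values received. Barman et al. (2023) introduced it to bandits and applied it to the per-round expectations. Ghosh (2026) applies it to each sample path. We study the regret of this second kind:
$$
G^\star=\max_{i\in[k]}\Big(\prod_{t=1}^T\mu_{t,i}\Big)^{1/T},\qquad
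\widehat{\mathrm{NR}}_T=G^\star-\Big(\prod_{t=1}^T\mu_{t,I_t}\Big)^{1/T},\qquad
\widetilde{\mathrm{NR}}_T=\mathbb E\,\widehat{\mathrm{NR}}_T .
$$
When the means do not depend on $t$, these are Ghosh's high probability and trajectory-wise Nash regrets. In that case he proves a bound of order
$$
\sqrt{\frac{k\log T}{T}}+\frac{k\log T\,\log(1/\mu_{\min})}{T}.
$$
The trajectory-wise objective is then essentially as easy as the arithmetic one, even for a floor as small as $e^{-\sqrt{T/k}}$.

The arithmetic objective does not need stationarity. EXP3 has average regret $\tilde O(\sqrt{k/T})$ against the best fixed arm, however the means change (Auer et al., 2002). We ask how much of this robustness the Nash guarantee can have.

Some loss is unavoidable. Compare a Bernoulli arm of mean $1/2$ with one whose mean is $1/2\pm\eta/2$, with a fresh random sign in each round. Their rewards have the same law, but their geometric means differ by order $\eta^2$. We show that this is one of four obstructions, and that together they determine the minimax rate below the threshold.

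The rate is easiest to read in terms of
$$
n=\frac{\mu_{\min}T}{k},\qquad \theta=\frac{\eta}{\mu_{\min}^2}.
$$
For arms at the floor, $n$ is the expected number of successes per arm under uniform play, and $\theta$ is the relative change a mean can make between two successes. The expression in the abstract is
$$
\mathcal R=n^{-1/2}+\theta^{2/5}n^{-2/5}+\theta^{7/8}n^{-3/8}+(\eta/\mu_{\min})^2. \tag{1}
$$

### 1.1 Summary of Contributions

| | Drift | Upper bound | Lower bound |
|---|---|---|---|
| Ghosh (2026) | none | $\tilde O(\sqrt{k/T})$ | $\Omega(\sqrt{k/T})$ |
| Derived from Besbes et al. (2014) | $\eta\ge1/T$ | $\tilde O((k\eta)^{1/3}/\mu_{\min})$ | none |
| This paper | $\theta\le T^{-\gamma}$ | $\tilde O(\mathcal R)$ | $\tilde\Omega(\min\{1,\mathcal R\})$ |
| This paper | $\theta\ge T^{\gamma}$ | $1$ (trivial) | $\Omega(1)$ |

*Table 1: Trajectory-wise Nash regret, for any fixed $\gamma\in(0,1]$. The second row is explained in Section 2.*

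- *Threshold for the floor.* Regret cannot vanish when $\mu_{\min}$ is polynomially smaller than $\sqrt\eta$ (Proposition 3.2). For means that are $1$-Lipschitz in $t/T$, the critical floor is $T^{-1/2}$.
- *Regret lower bound.* Below the threshold, every term of (1) is necessary (Theorem 5.1). In particular, the floor enters the leading term polynomially.
- *Matching upper bound.* Our algorithm, Measure-or-Harvest, attains (1) in expectation and with high probability (Theorem 5.2). For a constant floor, the rate $\tilde O(\sqrt{k/T})$ therefore survives a drift of $(k/T)^{1/4}$ per round, and no polynomially larger drift.

### 1.2 Technical Novelty

- *Level and shape.* Over a short block, an arm's log-welfare is the logarithm of its average level plus a functional of its normalized shape. One rejection sampler serves both parts. Its waiting time estimates the first, and the location of its success is a sample from the shape.
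- *Paying for bias with reward.* We omit the high-variance terms from the expansion of the shape functional. Only differences of bias between arms matter, and for terms of order three or more these are controlled by the distance between the shapes. When the shapes differ, following the most recent winner beats the average of the two arms. This gain covers the bias.
- *Lower bounds against a learner who can beat the benchmark.* The same gain can make regret negative, so a lower bound for estimation does not imply one for regret. Our instances must hide the best arm and also limit this gain. The exponent $3/8$ arises when the two constraints bind together.

### 1.3 Motivating Applications

*Clinical trials.* A patient population changes during a long trial. If the means of the two treatments move only by $1/T$ per patient, a stationary model may look harmless. Our results show that it can be misleading when success is rare during part of the trial.

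*Evolutionary biology.* Ghosh (2026) motivates the trajectory-wise objective partly by geometric mean fitness (Lewontin and Cohen, 1969). That principle concerns environments that vary, and only in such environments can the geometric and arithmetic means prefer different arms.

## 2 Other Related Work

*Nash and $p$-mean regret.* The regret of Barman et al. (2023) has been extended to power means (Krishna et al., 2025; Sarkar, Dutta and Ray Chowdhury, 2026) and studied in linear bandits (Sarkar, Pandey and Ray Chowdhury, 2026). These papers, like Ghosh (2026), assume stationary rewards. We use Ghosh's reduction from Nash regret to log-regret. We know of no earlier bounds for trajectory-wise Nash regret under drift.

*Non-stationary bandits.* Variation budgets (Besbes et al., 2014; Zhang, 2026), per-round drift limits (Krishnamurthy and Gopalan, 2021) and smooth means (Jia et al., 2023) have been studied for arithmetic regret against the best arm of each round. Besbes et al. obtain average regret $\tilde O((k\eta)^{1/3})$. Since $\log$ is $1/\mu_{\min}$-Lipschitz above the floor, this gives the second row of Table 1.

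*Estimation of functionals.* The second term of (1) corresponds to the classical rate for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995), and we borrow the random-sign bumps used there. Haar expansions and truncated higher-order statistics appear in Kerkyacharian and Picard (1996) and Robins et al. (2008). Lower bounds by moment matching appear in Lepski et al. (1999) and Han et al. (2020). The harmonic-number estimator of a log-probability comes from inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020).

*Algorithmic ingredients.* Our outer loop is a variant of EXP3.P (Auer et al., 2002), with truncation in the style of Catoni (2012). Play-the-winner rules are classical (Zelen, 1969). To our knowledge, using one to offset estimation bias is new.

## 3 Problem Formulation

An instance specifies, before play begins, a reward distribution on $[0,1]$ with mean $\mu_{t,i}$ for each round and arm. Rewards are independent across rounds. The learner may randomize, and it knows $k$, $T$ and the two parameters below.

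**Assumption 3.1 (Floor and drift).** For all $t$ and $i$, we have $\mu_{t,i}\ge\mu_{\min}$ and $|\mu_{t+1,i}-\mu_{t,i}|\le\eta$. Here $k\ge2$, $0<\mu_{\min}\le1/4$ and $1/T\le\eta\le1$.

Let $\mathrm{NR}^\star_T$ be the infimum over algorithms of the supremum of $\widetilde{\mathrm{NR}}_T$ over these instances. Throughout, $\gamma\in(0,1]$ is fixed and $T$ exceeds a constant that depends only on $\gamma$. Logarithms are natural.

We first show that a floor alone no longer makes learning possible.

**Proposition 3.2.** If $\theta\ge T^{\gamma}$, then $\mathrm{NR}^\star_T\ge c_\gamma$, where $c_\gamma>0$ depends only on $\gamma$.

The proof is in Appendix D. The remaining results concern the other side of the threshold.

**Assumption 3.3 (Subcritical drift).** $\theta\le T^{-\gamma}$.

**Remark 3.4 (Scope of the lower bounds).** All our hard instances have Bernoulli rewards. The lower bounds also hold against any stronger benchmark, such as the best arm of each round. They use non-stationary instances, so they are consistent with the theorems of Ghosh (2026).

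## 4 Algorithm

After observing a reward $X$, the algorithm declares a *success* with probability $X/2$. The success probabilities are $q_{t,i}=\mu_{t,i}/2\in[\varepsilon,1/2]$, where $\varepsilon=\mu_{\min}/2$.

Let $D=\lceil2/\gamma\rceil$ and $m=\lceil\log T\rceil$, and let $N=2^J$ be the least power of two that is at least $5\log T/\varepsilon$. Time is divided into $K=\lfloor T/B\rfloor$ *blocks* of $B=2mN$ rounds. Each block consists of $N$ consecutive *groups* of $2m$ rounds. Set
$$
v=\max\{1,\ (n\theta^4)^{1/5},\ (n\theta^7)^{1/4}\},
$$
and let $\lambda=2^{-h}$ be the smallest element of $\{1,1/2,\dots,1/N\}$ that is at least $\sqrt{\theta/v}$. For a confidence level $\delta\in(0,1)$, put
$$
L=\log(3k/\delta),\qquad \sigma=\sqrt v\,(\log T)^{D+1},\qquad \kappa=\frac1\sigma\sqrt{\frac{L}{kK}},\qquad \xi=\frac{4L}{K}.
$$
If $K<8L$, our bound is trivial and the algorithm plays arbitrarily. We write $\mathrm{clip}$ for projection onto $[-1,1]$.

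> **Algorithm 1: Measure-or-Harvest**
>
> 1. Set $W_a=1$ for every arm $a$.
> 2. For each block:
>    - Set $p_a=(1-\xi)W_a/\sum_{a'}W_{a'}+\xi/k$. Draw arms $i$ and $j$ independently from $p$, and toss a fair coin.
>    - On heads, run Measure$(i,j)$ to obtain $\hat Y$, and set $Y=2\hat Y$.
>    - On tails, run Harvest$(i,j)$, and set $Y=0$.
>    - Multiply each $W_a$ by $\exp\big(\mathrm{clip}(\kappa Y\mathbf 1\{a=i\}/p_a)+\kappa^2\sigma^2/p_a\big)$.
> 3. Play arbitrarily in any remaining rounds.

**Measure$(i,j)$.** Before play, put the rounds of each group in a uniformly random order, independently across groups. Assign the first $m$ rounds in this order to arm $i$ and the rest to arm $j$. After the block, each group has two ordered stacks of $m$ outcomes. We keep the stacks separate even if $i=j$.

A *run* for an arm repeatedly chooses a uniformly random group and removes the next outcome from that arm's stack, until it finds a success. Perform $D$ runs for $i$ and two for $j$. Let $S_1,\dots,S_D$ and $S'_1,S'_2$ be the groups in which they end, and let $\nu$ be the number of failures in the first run. If a run sees $N$ failures or requests an outcome from an empty stack, *abort* and return $\hat Y=0$.

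For a function on $[N]$, let $\langle\cdot\rangle$ be its average and $\|\cdot\|$ its root mean square. Let $P_l$ average a function over each of the $2^l$ dyadic intervals of length $N2^{-l}$, and put $\Delta_l=P_l-P_{l-1}$. Let $e_s=N\mathbf 1_{\{s\}}$. For $\mathbf l\in[J]^d$, define
$$
\mathrm{cost}(\mathbf l)=2^{\,l_1+\dots+l_d-\max_r l_r}.
$$
With $H_\nu=1+\frac12+\dots+\frac1\nu$ and $H_0=0$, return
$$
\hat Y=-H_\nu+\sum_{d=2}^{D}\frac{(-1)^{d+1}}{d}\sum_{\substack{\mathbf l\in[J]^d\\ \mathrm{cost}(\mathbf l)\le v}}\Big\langle\prod_{r=1}^d\Delta_{l_r}e_{S_r}\Big\rangle+\frac{\lambda}{2000}\Big\langle P_h(e_{S_1}-e_{S_1'})\cdot P_h(e_{S_2}-e_{S_2'})\Big\rangle. \tag{2}
$$
The first two parts estimate the log-welfare of arm $i$ in the block. The third is a bonus for having a different shape from arm $j$.

**Harvest$(i,j)$.** Divide the block into $1/\lambda$ *windows* of $\lambda B$ rounds. In the first half of each window, choose between $i$ and $j$ by a fresh fair coin in every round. If a success occurs there, play the arm that produced the first success throughout the second half. Otherwise continue tossing coins.

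## 5 Main Results

**Theorem 5.1 (Lower Bound).** Under Assumptions 3.1 and 3.3, there is an absolute constant $c>0$ such that
$$
\mathrm{NR}_T^\star\ \ge\ \frac{c\,\min\{1,\mathcal R\}}{\log^2T}.
$$

**Theorem 5.2 (Expected and High Probability Regret).** Under Assumptions 3.1 and 3.3, Algorithm 1 satisfies
$$
\Pr\Big[\widehat{\mathrm{NR}}_T\le C(\log T)^{C}\sqrt{\log(e/\delta)}\;\mathcal R\Big]\ge1-\delta .
$$
With $\delta=1/T$, it satisfies $\widetilde{\mathrm{NR}}_T\le C(\log T)^C\,\mathcal R$. The constant $C$ depends only on $\gamma$.

Appendices A and B prove Theorem 5.2, and Appendix C proves Theorem 5.1. Substituting into (1) and using Proposition 3.2 gives the following.

**Corollary 5.3 (Lipschitz means).** Fix $k$, and let $\eta=1/T$ and $\mu_{\min}=T^{-\alpha}$. Then
$$
\mathrm{NR}^\star_T=
\begin{cases}
\tilde\Theta\big(T^{-(1-\alpha)/2}\big), & 0<\alpha\le 3/7,\\
\tilde\Theta\big(T^{-(4-6\alpha)/5}\big), & 3/7\le\alpha\le 18/37,\\
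\tilde\Theta\big(T^{-(10-17\alpha)/8}\big), & 18/37\le\alpha<1/2,\\
\Theta(1), & \alpha>1/2 .
\end{cases}
$$

**Remark 5.4 (The transition is discontinuous).** For every $\alpha<1/2$ the regret is $O(T^{-3/16})$. For every $\alpha>1/2$ it does not tend to zero.

**Remark 5.5 (Constant floor).** For constant $\mu_{\min}$, each middle term of (1) is at most a constant times a weighted geometric mean of the outer terms. The rate becomes $\sqrt{k/T}+\eta^2$.

**Remark 5.6 (Other notions of Nash regret).** A guarantee $\widehat{\mathrm{NR}}_T\le x$ with probability $1-1/T$, where $x\ge0$, implies $\widetilde{\mathrm{NR}}_T\le x+1/T$. Hence the lower bounds apply to high probability regret. By Jensen's inequality, the upper bound applies to the ensemble regret $G^\star-(\prod_t\mathbb E\mu_{t,I_t})^{1/T}$.

## 6 Proof Sketch

This section omits logarithmic factors. Complete proofs are in the appendices.

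*Step 1: Reduction to log-regret.* It suffices to compete with the best arm in average log-mean. In a block, this average is the logarithm of the arm's level plus $\langle\log\rho_i\rangle$, where the shape $\rho_i$ has average one.

*Step 2: Measurement.* The statistic (2) has second moment at most $v$. Exponential weights over the blocks therefore costs $\sqrt{v/n}$. Treating the rounds of a group as identical costs $(\eta/\mu_{\min})^2$, because the random ordering cancels first-order errors.

*Step 3: Bias.* The terms omitted from (2) distort the comparison of two arms by at most $\theta^2/v^2+(\theta^2/v)\|\rho_i-\rho_j\|$.

*Step 4: Harvest.* Play-the-winner gains order $\lambda\|\rho_i-\rho_j\|^2$, up to an error $\theta^2\lambda^3$. After completing the square, the total is
$$
\sqrt{\frac vn}+\frac{\theta^2}{v^2}+\frac{\theta^4}{v^2\lambda}+\theta^2\lambda^3+\frac{\eta^2}{\mu_{\min}^2}.
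$$
Our choices of $v$ and $\lambda$ turn this into (1).

*Step 5: Lower bounds.* All arms stay near the floor for about $T/\log T$ rounds, which changes $G^\star$ by only a constant factor. During this period one arm is better than the others. For the first term of (1), it has a higher level. For the second and fourth terms, it fluctuates less. For the third, it fluctuates as often as the others, but only when a common level is high, where the logarithm is less curved.

## 7 Conclusion and Open Problems

Under drift, the positivity floor controls both the rate of trajectory-wise Nash regret and whether learning is possible. We have determined the minimax regret up to logarithmic factors on both sides of the threshold $\eta=\mu_{\min}^2$.

Our results do not cover the critical range $\theta=T^{\pm o(1)}$ or drift below $1/T$. The logarithmic factor in Theorem 5.2 grows as $\gamma$ decreases. The algorithm also uses $\eta$ and $\mu_{\min}$, and we do not know whether (1) is attainable without them.

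## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- S. Barman, A. Khan, A. Maiti and A. Sawarni (2023). Fairness and welfare quantification for regret in multi-armed bandits. *AAAI*. arXiv:2205.13930.
- O. Besbes, Y. Gur and A. Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.
- P. Bickel and Y. Ritov (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.
- L. Birgé and P. Massart (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- M. DeGroot (1959). Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.* 30.
- A. Ghosh (2026). Nash social welfare for multi armed bandits: trajectory-wise expected and high probability regret. arXiv:2610.07737.
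- Y. Han, J. Jiao, T. Weissman and Y. Wu (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48.
- S. Jia, Q. Xie, N. Kallus and P. Frazier (2023). Smooth non-stationary bandits. *ICML*.
- G. Kerkyacharian and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.
- A. Krishna, P. G. John, A. Barik and V. Tan (2025). $p$-mean regret for stochastic bandits. *AAAI*. arXiv:2412.10751.
- R. Krishnamurthy and A. Gopalan (2021). On slowly-varying non-stationary bandits. arXiv preprint.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- R. Lewontin and D. Cohen (1969). On population growth in a randomly varying environment. *PNAS* 62.
- B. van Opheusden, L. Acerbi and W. J. Ma (2020). Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLoS Comput. Biol.* 16.
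- J. Robins, L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- D. Sarkar, S. Dutta and S. Ray Chowdhury (2026). Price of fairness in bandits: a tight minimax characterization. arXiv:2607.13402.
- D. Sarkar, N. Pandey and S. Ray Chowdhury (2026). Improved algorithms for Nash welfare in linear bandits. arXiv:2601.22969.
- M. Zelen (1969). Play the winner rule and the controlled clinical trial. *JASA* 64.
- X. Zhang (2026). Variance-aware non-stationary bandits: all-budget regret bounds and adaptation costs. arXiv:2610.26116.

## Appendix A: Proofs

### A.1 Setup

In Appendices A and B, both $x\lesssim y$ and $x=\tilde O(y)$ mean $|x|\le C(\log T)^Cy$, with $C$ depending only on $\gamma$. The assumptions give $\mu_{\min}\ge T^{-1/2}$ and $N,v\le T$.

Since $\widehat{\mathrm{NR}}_T\le1$, we may assume $n\ge1$. Then $k\le T$ and $L\lesssim\log(e/\delta)$. We may also assume $K\ge8L$, because otherwise $n\lesssim L$ and the bound is again trivial.

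The choice of $v$ makes $\sqrt{v/n}$ the largest of the first three terms of (1). It also gives $\theta^2/v^2\le\theta^{2/5}n^{-2/5}$ and $\theta^{7/2}v^{-3/2}\le\theta^{7/8}n^{-3/8}$. Moreover, $\sqrt{\theta/v}\le\lambda\le\max\{2\sqrt{\theta/v},\varepsilon\}$. Hence
$$
\sqrt{\frac vn}+\frac{\theta^2}{v^2}+\frac{\theta^4}{v^2\lambda}+\theta^2\lambda^3+\frac{\eta^2}{\varepsilon^2}+\frac1T=O(\mathcal R). \tag{3}
$$

Fix a block. Let $f_i(s)$ be the average of $q_{t,i}$ over group $s$, and define
$$
\bar f_i=\langle f_i\rangle,\qquad \rho_i=f_i/\bar f_i,\qquad V_i=\frac1B\sum_{t\in\text{block}}\log q_{t,i},\qquad Q_{ij}=\|P_h(\rho_i-\rho_j)\|^2 .
$$
With $\Gamma_{\mathbf l}(\rho)=\langle\prod_r\Delta_{l_r}\rho\rangle$, put
$$
F_i=\log\bar f_i+\sum_{d=2}^D\frac{(-1)^{d+1}}d\sum_{\substack{\mathbf l\in[J]^d\\ \mathrm{cost}(\mathbf l)\le v}}\Gamma_{\mathbf l}(\rho_i).
$$

Let $\vartheta=B\eta/\varepsilon$. Then $\vartheta\lesssim\theta$, so $\vartheta\le T^{-\gamma/2}\le1/4$ for large $T$. On a dyadic interval of length $N2^{-l}$, the function $\rho_i$ varies by at most $\vartheta2^{-l}$. Therefore, pointwise,
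$$
|\rho_i-P_l\rho_i|\le\vartheta2^{-l},\qquad |\Delta_l\rho_i|\le2\vartheta2^{-l}. \tag{4}
$$
In particular $|\rho_i-1|\le\vartheta$.

### A.2 Analysis of Measure

**Lemma A.1.** The output of Measure$(i,j)$ satisfies
$$
\mathbb E\hat Y=F_i+\frac{\lambda Q_{ij}}{2000}+\tilde O(\mathcal R),\qquad \mathbb E\hat Y^2\le\sigma^2/2 .
$$

*Proof.* We analyze an ideal experiment and then compare it with the real one.

*The ideal experiment.* Let the two stacks of group $s$ be infinite and contain independent Bernoulli variables with means $f_i(s)$ and $f_j(s)$. Never abort. The runs are then independent, with $\mathbb Ee_{S_r}=\rho_i$ and $\mathbb Ee_{S'_r}=\rho_j$. Also,
$$
\mathbb EH_\nu=\sum_{a\ge1}\frac{(1-\bar f_i)^a}{a}=-\log\bar f_i .
$$
So the ideal mean of (2) is exactly $F_i+\lambda Q_{ij}/2000$.

We have $H_\nu\le\log(e(1+\nu))$ and $\mathbb E(1+\nu)\le1/\varepsilon$. Since $\log^2$ is concave on $[e,\infty)$, this gives $\mathbb EH_\nu^2\le\log^2(e/\varepsilon)$. The last term of (2) has absolute value at most one.

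For the middle terms, note that $|\Delta_le_s|=P_{l-1}e_s$. This function has average one and maximum at most $2^l$. Put $U_{\mathbf l}=\langle\prod_r\Delta_{l_r}e_{S_r}\rangle$. Bounding all factors but a finest one by their maxima gives $|U_{\mathbf l}|\le\mathrm{cost}(\mathbf l)\le v$. Independence gives
$$
\mathbb E|U_{\mathbf l}|\le\Big\langle\prod_rP_{l_r-1}\rho_i\Big\rangle\le2^D .
$$
Thus $\mathbb EU_{\mathbf l}^2\le2^Dv$. There are at most $DJ^D$ such terms, and $J\le\log_2T$. Hence in the ideal experiment $\mathbb E|\hat Y|\lesssim1$ and, for large $T$, $\mathbb E\hat Y^2\le\sigma^2/4$.

The ideal experiment meets an abort condition with probability at most
$$
(D+2)e^{-N\varepsilon}+2N\binom{DN}{m}N^{-m}\le(D+2)T^{-5}+2N(eD/m)^m\le T^{-4}.
$$
By Cauchy–Schwarz, setting $\hat Y=0$ on this event changes its mean by at most $1/T$.

*The real experiment.* Fix a transcript of group choices and outcomes that does not abort. It contains $D+2$ successes and at most $(D+2)N$ failures. Given the random orderings, its draws read distinct rounds, whose outcomes are independent.

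The ratio of its real probability to its ideal probability is therefore $\mathbb E\prod_r(1+z_r)$, with the expectation over the orderings. Here $1+z_r$ is the probability of outcome $r$ at the round it reads, divided by the average of that probability over the group. Each round read is uniform in its group, so $\mathbb Ez_r=0$.

For a success, $|z_r|\le2m\eta/\varepsilon$. For a failure, $|z_r|\le4m\eta$, since $q_{t,i}\le1/2$. So $\sum_r|z_r|\le z$ for a deterministic $z\lesssim\eta/\varepsilon$, and $z\le1$ for large $T$. The linear terms have mean zero, which gives
$$
\Big|\mathbb E\prod_r(1+z_r)-1\Big|\le e^z-1-z\le z^2 .
$$
Passing to the real experiment thus changes the mean by $\tilde O(\eta^2/\varepsilon^2)$ and at most doubles the second moment. Now apply (3). ∎

### A.3 The Omitted Terms

**Lemma A.2.** For all arms $i$ and $j$,
$$
V_i-V_j\le F_i-F_j+\frac{\lambda Q_{ij}}{2000}+\tilde O(\mathcal R).
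$$

*Proof.* Within group $s$, the numbers $q_{t,i}/f_i(s)-1$ have average zero and absolute value at most $2m\eta/\varepsilon$. Hence
$$
V_i=\log\bar f_i+\langle\log\rho_i\rangle+\tilde O(\eta^2/\varepsilon^2).
$$
Expand the logarithm to order $D$ in $\rho_i-1=\sum_{l=1}^J\Delta_l\rho_i$. The linear term averages to zero, and the remainder is at most $\vartheta^{D+1}\le1/T$. Thus
$$
V_i-F_i=\sum_{d=2}^D\frac{(-1)^{d+1}}d\sum_{\substack{\mathbf l\in[J]^d\\ \mathrm{cost}(\mathbf l)>v}}\Gamma_{\mathbf l}(\rho_i)+\tilde O(\mathcal R).
$$

If $d=2$ and $\mathrm{cost}(\mathbf l)>v$, then both $2^{l_1}$ and $2^{l_2}$ exceed $v$. By (4), $|\Gamma_{\mathbf l}(\rho_i)|\le4\vartheta^2/v^2$.

If $d\ge3$, replace $\rho_i$ by $\rho_j$ one factor at a time. Each $\Delta_l$ is an orthogonal projection, so the changed factor has mean absolute value at most $\|\rho_i-\rho_j\|$. By (4), the product of the other factors is at most $(2\vartheta)^{d-1}/\mathrm{cost}(\mathbf l)\le4\vartheta^2/v$ in absolute value. Therefore
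$$
|\Gamma_{\mathbf l}(\rho_i)-\Gamma_{\mathbf l}(\rho_j)|\le\frac{4D\vartheta^2}{v}\|\rho_i-\rho_j\|\le\frac{4D\vartheta^2}{v}\big(\sqrt{Q_{ij}}+2\vartheta\lambda\big).
$$

Summing over the $\tilde O(1)$ multi-indices gives
$$
(V_i-F_i)-(V_j-F_j)\le \tilde O\Big(\frac{\theta^2}{v}\Big)\sqrt{Q_{ij}}+\tilde O\Big(\frac{\theta^3\lambda}{v}+\mathcal R\Big).
$$
By AM–GM, the first term is at most $\lambda Q_{ij}/2000+\tilde O(\theta^4/(v^2\lambda))$. The quantity $\theta^3\lambda/v$ is the geometric mean of $\theta^4/(v^2\lambda)$ and $\theta^2\lambda^3$. Equation (3) finishes the proof. ∎

### A.4 Analysis of Harvest

**Lemma A.3.** Under Harvest$(i,j)$,
$$
\mathbb E\,\frac1B\sum_{t\in\text{block}}\log q_{t,I_t}\ \ge\ \frac{V_i+V_j}2+\frac{\lambda Q_{ij}}{1000}-\tilde O(\mathcal R).
$$

*Proof.* Put $\zeta_t=\log(q_{t,i}/q_{t,j})$, and consider a window of $2w=\lambda B$ rounds. Note that $\lambda\le w\varepsilon\lesssim\lambda$. In the window, $\zeta_t$ varies by at most $\omega=2\vartheta\lambda$, and $q_{t,i}-q_{t,j}$ varies by at most $\varepsilon\omega$.

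For $t$ in the first half, let $r_t$ be the probability of no earlier success in the window. Then $\pi_t=r_t(q_{t,i}+q_{t,j})/2$ is the probability that the first success occurs at $t$, and
$$
\sum_t\pi_t\ge1-e^{-w\varepsilon}\ge\lambda/2 .
$$
The probability that $i$ wins, minus the probability that $j$ wins, is
$$
\beta=\sum_{t\in\text{first half}}r_t\,\frac{q_{t,i}-q_{t,j}}2=\sum_{t\in\text{first half}}\pi_t\tanh(\zeta_t/2).
$$
Relative to tossing coins throughout, the expected gain per round of the window is
$$
\mathrm{gain}=\frac{\beta}{4w}\sum_{t\in\text{second half}}\zeta_t .
$$

*Case 1: $\zeta_t$ keeps one sign in the window.* Let $z=\min\{1,\min_t|\zeta_t|\}$. Since $\tanh(z/2)\ge2z/5$, the gain is at least $\lambda z^2/20$. Throughout the window, $\min\{1,\zeta_t^2\}\le2z^2+2\omega^2$.

*Case 2: $\zeta_t$ changes sign.* Then $|\zeta_t|\le\omega$ and $|q_{t,i}-q_{t,j}|\le\varepsilon\omega$ throughout the window. So $|\mathrm{gain}|\le w\varepsilon\omega^2/8\lesssim\lambda\omega^2$.

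Let $Z$ be the block average of $\min\{1,\zeta_t^2\}$. Averaging the two cases over the windows, the gain per round of the block is at least $\lambda Z/40-\tilde O(\theta^2\lambda^3)$. Since $Q_{ij}\le\|\rho_i-\rho_j\|^2$, it remains to prove $\|\rho_i-\rho_j\|\le5\sqrt Z$.

Suppose some $|\zeta_t|$ exceeds one. As $\zeta_t$ varies by at most $2\vartheta\le1/2$ in the block, we get $\sqrt Z\ge1/2\ge\|\rho_i-\rho_j\|$.

Otherwise $|q_{t,i}-q_{t,j}|\le(e-1)q_{t,i}|\zeta_t|$ for all $t$, and $q_{t,i}\le\frac54\bar f_i$. Hence
$$
|\bar f_i-\bar f_j|\le\|f_i-f_j\|\le2.2\,\bar f_i\sqrt Z .
$$
The identity
$$
\rho_i-\rho_j=\frac{f_i-f_j}{\bar f_i}+\rho_j\,\frac{\bar f_j-\bar f_i}{\bar f_i}
$$
now gives $\|\rho_i-\rho_j\|\le2.2\,(1+\frac54)\sqrt Z\le5\sqrt Z$. ∎

## Appendix B: Concluding the Proof of Theorem 5.2

Let $i^\star$ attain $G^\star$. Fix a block and condition on the past. Let $u_a=\mathbb E[Y\mid i=a]$. By Lemma A.1,
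$$
u_a=F_a+\frac{\lambda}{2000}\sum_jp_jQ_{aj}+\tilde O(\mathcal R),\qquad \mathbb E[Y^2\mid i=a]\le\sigma^2 .
$$

Let $\hat V$ be the realized block average of $\log q_{t,I_t}$. Under Measure$(i,j)$ its mean is $(V_i+V_j)/2$. Harvest is used with probability $1/2$, so Lemma A.3 gives
$$
\mathbb E\hat V\ge\sum_jp_jV_j+\frac{\lambda}{2000}\sum_{a,j}p_ap_jQ_{aj}-\tilde O(\mathcal R).
$$
Apply Lemma A.2 to the pairs $(i^\star,j)$ and average over $j\sim p$. This yields
$$
\begin{aligned}
V_{i^\star}-\mathbb E\hat V
&\le F_{i^\star}-\sum_jp_jF_j+\frac{\lambda}{2000}\Big(\sum_jp_jQ_{i^\star j}-\sum_{a,j}p_ap_jQ_{aj}\Big)+\tilde O(\mathcal R)\\
&= u_{i^\star}-\sum_ap_au_a+\tilde O(\mathcal R).
\end{aligned}
$$

Now average over the $K$ blocks. There are three contributions besides $\tilde O(\mathcal R)$.

- By Lemma E.1, with probability at least $1-2\delta/3$, the average of $u_{i^\star}-\sum_ap_au_a$ is at most $16\sigma\sqrt{kL/K}\lesssim\sqrt{vL/n}$.
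- By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$, the average of $\mathbb E[\hat V\mid\text{past}]-\hat V$ is at most $\log(1/\varepsilon)\sqrt{L/K}\lesssim\sqrt{L/n}$.
- The leftover rounds add at most $B\log T/T\lesssim1/n$ to the average log-regret.

By (3), with probability at least $1-\delta$,
$$
\hat R:=\frac1T\sum_{t=1}^T\log\frac{\mu_{t,i^\star}}{\mu_{t,I_t}}\le\tilde O\big(\sqrt L\,\mathcal R\big).
$$
As in Ghosh (2026), $\widehat{\mathrm{NR}}_T=G^\star(1-e^{-\hat R})\le\max\{\hat R,0\}$. This proves the high probability bound. For $\delta=1/T$, the failure event adds at most $1/T\le\mathcal R$ to the expectation. ∎

## Appendix C: Proof of the Lower Bound

Notation from Appendices A and B is not used here. The letters $c$ and $C$ denote positive absolute constants.

### C.1 Reduction to a Period of Low Means

Each construction specifies a level $\mu\in[1/T,1/2]$ and an integer $M\le7\sqrt T$ with $M\mu\le1$. Choose a multiple $T_1$ of $M$ between $T/(200\log T)$ and $T/(100\log T)$. Divide the first $T_1$ rounds into *cells* of $M$ rounds. Rewards are Bernoulli, with means
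$$
\mu_{t,j}=\mu(1+z_{t,j})\quad(t\le T_1),\qquad \mu_{t,j}=\mu+\frac{t-T_1-1}{2T}\quad(t>T_1).
$$

The array $z$ is drawn from one of the priors $\pi_0,\dots,\pi_k$. Under each prior, the parts of $z$ in different cells are independent. Also $|z_{t,j}|\le1$, and $\ell_{t,j}=\log(1+z_{t,j})$ satisfies $|\ell_{t,j}|\le\log T$.

Write $\mathbb E_i$ for expectation under $\pi_i$, and put $\bar\ell^{\,i}_{t,j}=\mathbb E_i\ell_{t,j}$. Let $\mathbb P_i$ be the joint law of the learner's random seed and its first $T_1$ observations.

**Lemma C.1.** Suppose the priors are supported on instances satisfying Assumption 3.1. Suppose there are numbers $g_t\ge0$, with average $g$ over $t\le T_1$, such that:

(a) $\bar\ell^{\,i}_{t,i}-\bar\ell^{\,i}_{t,j}=g_t$ for all distinct $i,j\in[k]$.

(b) For every $i\in[k]$, every cell, every deterministic strategy started at the beginning of that cell, and every round $t$ in it, $|\mathbb E_i[\ell_{t,I_t}-\bar\ell^{\,i}_{t,I_t}]|\le g/8$.

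(c) For every algorithm, $\frac1k\sum_{i=1}^k\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le1/4$.

(d) $g\ge M\log^4T/T$.

Then $\mathrm{NR}^\star_T\ge cg/\log T$.

Condition (b) limits what the learner can gain by tracking fluctuations. By Pinsker's inequality, (c) holds whenever $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le k/8$.

*Proof.* Every trajectory has geometric mean $G_0\exp(\frac1T\sum_{t\le T_1}\ell_{t,I_t})$, where $G_0$ is deterministic and
$$
G_0\ge\mu^{T_1/T}\Big(\frac{T!}{(2T)^T}\Big)^{1/T}\ge c .
$$

Put $x=gT_1/T$, so that $x\le1/50$. The variables $A_i=\frac1T\sum_{t\le T_1}g_t\mathbf 1\{I_t\ne i\}$ lie in $[0,x]$ and sum to $(k-1)x$. By (c), some $i$ has $\mathbb E_iA_i\ge x/2-x/4=x/4$. Fix this $i$. By (a),
$$
\Delta:=\frac1T\sum_{t\le T_1}\big(\bar\ell^{\,i}_{t,i}-\ell_{t,I_t}\big)=A_i+\frac1T\sum_{t\le T_1}\big(\bar\ell^{\,i}_{t,I_t}-\ell_{t,I_t}\big).
$$

Split the last term into cells. Condition each cell on the seed and on everything in the earlier cells. By (b) and the independence of the cells, the conditional means sum to at most $x/8$ in absolute value. The remainder is a martingale with second moment at most $4M\log^2T/T$. Hence
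$$
\mathbb E_i\Delta\ge x/8,\qquad \mathbb E_i\Delta^2\le3x^2+8M\log^2T/T .
$$
By (d), for large $T$ we have $\mathbb E_i[\Delta-\Delta^2]\ge x/32$.

Let $G_1=G_0\exp(\frac1T\sum_{t\le T_1}\bar\ell^{\,i}_{t,i})$, which is at least $c$. Jensen's inequality gives $\mathbb E_iG^\star\ge G_1$. The learner's geometric mean is $G_1e^{-\Delta}$, and $|\Delta|\le1$. So its regret, averaged over $\pi_i$, is at least
$$
G_1\,\mathbb E_i[1-e^{-\Delta}]\ge G_1\,\mathbb E_i[\Delta-\Delta^2]\ge cx .\qquad∎
$$

### C.2 Likelihoods Within a Cell

Fix a deterministic strategy in a cell, so that the outcomes $X_t$ determine the actions. Let $\mathbb Q$ be the law of independent Bernoulli$(\mu)$ outcomes. Given $z$, the likelihood of the outcomes relative to $\mathbb Q$ is
$$
\mathcal L=\prod_t(1+z_{t,I_t}y_t),\qquad y_t=\frac{X_t-\mu}{1-\mu}.
$$
Let $\mathcal L_i$ be its average over $z\sim\pi_i$. Let $\mathcal L_{<t}$ be the product over the rounds before $t$, and put $s=\sum_t|y_t|$.

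Under $\mathbb Q$, the $y_t$ are independent, with $|y_t|\le1$ and $\mathbb E_{\mathbb Q}|y_t|=2\mu$. Since $e^{4|y_t|}\le1+e^4|y_t|$ and $M\mu\le1$, every set $S$ of rounds satisfies
$$
\mathbb E_{\mathbb Q}\Big[e^{4s}\prod_{t\in S}|y_t|\Big]\le C(C\mu)^{|S|}. \tag{5}
$$

We will expand $\mathcal L$ into monomials. Consider those that contain prescribed factors from distinct rounds. Their absolute values sum to at most $e^s$ times the product of the bounds on the prescribed factors.

### C.3 Two Families of Fluctuating Arms

Define the tent function $\phi^w(u)=\min\{u,w+1-u\}/w$ for $u\in[w]$. Its increments and endpoint values are at most $1/w$. Its mean is at least $1/4$, and its mean square is at least $1/12$.

Set $\mu=2\mu_{\min}$, and divide each cell into windows of $w$ rounds. Let $\phi_t$ follow $\phi^w$ in each window, and let $\Phi_t$ follow $\phi^M$ in each cell. Put
$$
z_{t,j}=A\chi\Phi_t+a\,b_j\,\tau_{t,j}\,\phi_t,\qquad 0\le a,A\le1/4 .
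$$
Here $\chi$ is a fair sign for the cell, shared by all arms. The bit $b_j\in\{0,1\}$ says whether arm $j$ fluctuates in the cell. The fair signs $\tau_{t,j}$ are constant on windows. They are independent across windows and arms, and independent of $(\chi,b)$.

Consecutive means differ by at most $\mu(2A/M+2a/w)$ in the first $T_1+1$ rounds. So Assumption 3.1 holds if
$$
A\le\theta M\mu_{\min}/8,\qquad a\le\theta w\mu_{\min}/8. \tag{6}
$$

We use two families of priors.

- *Family I.* Take $A=0$ and $M=w$. Under $\pi_0$, all $b_j=1$. Under $\pi_i$, set $b_i=0$ instead.
- *Family II.* Take $a\le A$ and $M\ge12w$. Under $\pi_0$, the $b_j$ are independent fair bits, independent of $\chi$. Under $\pi_i$, set $b_i=(1+\chi)/2$ instead.

**Lemma C.2.** Condition (a) holds for both families, with the following bounds.

| | $g$ is at least | Left side of (b) is at most | $\sum_i\mathrm{KL}(\mathbb P_0\Vert\mathbb P_i)$ is at most |
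|---|---|---|---|
| I | $ca^2$ | $Ca^2(w-1)\mu$ | $CTa^4(w-1)\mu^2$ |
| II | $ca^2A$ | $Ca^2(w\mu+AM\mu)$ | $CTA^2a^4Mw\mu^3$ |

*Proof.* *The gap.* Put $x_t(\chi)=a\phi_t/(1+A\chi\Phi_t)$. Then
$$
\ell_{t,j}=\log(1+A\chi\Phi_t)+b_j\psi_t(\chi)+b_j\tau_{t,j}\operatorname{artanh}x_t(\chi), \tag{7}
$$
where $\psi_t=\frac12\log(1-x_t^2)$. We have $|\psi_t|\le a^2$ and $|\operatorname{artanh}x_t|\le2a$.

In Family I, $g_t=-\psi_t\ge a^2\phi_t^2/2$. In Family II,
$$
g_t=\frac{\psi_t(1)-\psi_t(-1)}4\ge\frac{a^2\phi_t^2}{8}\Big(\frac1{(1-A\Phi_t)^2}-\frac1{(1+A\Phi_t)^2}\Big)\ge\frac{a^2A\,\phi_t^2\Phi_t}{2}.
$$
Since $\Phi_t\ge1/4$ throughout a constant fraction of the windows, the first column follows.

*Condition (b).* The first term of (7) does not depend on the arm, so it contributes nothing.

For the other terms, multiply by $\mathcal L_{<t}$, and average first over $z$ and then over $\mathbb Q$. The third term has zero average against a monomial unless the monomial contains the same sign $\tau$, from an earlier round of the window. By (5), its contribution is at most $Ca^2(w-1)\mu$.

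The second term is deterministic in Family I, so it vanishes after centering. In Family II, the centered term is at most $a^2$ in absolute value. We may replace $\mathcal L_{<t}$ by $\mathcal L_{<t}-1$, and $|\mathcal L_{<t}-1|\le2Ase^s$. By (5), the contribution is at most $Ca^2AM\mu$.

*Divergence.* A monomial contributes to $\mathcal L_i-\mathcal L_0$ only if it involves $b_i$. It must then contain two fluctuation factors of arm $i$ from the same window, since otherwise a sign $\tau$ averages it to zero.

In Family II, the density of $\pi_i$ with respect to $\pi_0$ in a cell is $1+\chi(2b_i-1)$. So the monomial must also contain a factor $A\chi\Phi_ty_t$ from a third round.

For fixed outcomes, a pair of rounds can supply the two fluctuation factors for at most one arm. Therefore
$$
\sum_i|\mathcal L_i-\mathcal L_0|\le2\varrho\,e^s\,\Theta ,
$$
where $\varrho$ and $\Theta$ are as follows.

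- In Family I, $\varrho=a^2$, and $\Theta$ sums $|y_uy_{u'}|$ over the $\binom w2$ pairs of rounds.
- In Family II, $\varrho=Aa^2$, and $\Theta$ sums $|y_ty_uy_{u'}|$ over the three-element sets with two members in one window. There are at most $M^2w$ such sets.

In both cases $\Theta\le\prod_t(1+|y_t|)\le e^s$. Since $|z_{t,j}|\le1/2$, we also have $\mathcal L_i\ge e^{-s}$. Bounding KL by the chi-square divergence, the divergences of one cell sum to at most
$$
\sum_i\mathbb E_{\mathbb Q}\frac{(\mathcal L_i-\mathcal L_0)^2}{\mathcal L_i}\le4\varrho^2\,\mathbb E_{\mathbb Q}\big[e^{4s}\Theta\big].
$$
Apply (5), and then the chain rule over the at most $T/M$ cells. ∎

### C.4 Concluding the Proof of Theorem 5.1

Keep $\mu=2\mu_{\min}$. If $n<1$, use Case 1. Otherwise use the case that corresponds to the largest term of (1). Below, $c_0$ is a sufficiently small absolute constant.

*Case 1: the term $n^{-1/2}$.* Take $M=1$ and $a=c_0\min\{1,n^{-1/2}\}/\log T$. Under $\pi_0$, let $z=0$. Under $\pi_i$, let $z_{t,j}=a\phi^{T_1}(t)\mathbf 1\{j=i\}$.

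The drift in this period is at most $\mu a/T_1\le1/T$, and $g\ge a/8$. Condition (b) holds because $z$ is deterministic. The divergences sum to at most $4T\mu a^2=8kna^2\le k/8$.

*Case 2: the term $\theta^{2/5}n^{-2/5}$.* This term equals $\theta^2\lambda^2$ for $\lambda=(n\theta^4)^{-1/5}$. It dominates the first term, so $\lambda\le1$. Use Family I with
$$
w=\lceil c_0\lambda/\mu_{\min}\rceil,\qquad a=c_0\theta\lambda/8 .
$$
Then (6) holds, $(w-1)\mu\le2c_0\lambda$ and $M\mu\le1$. By Lemma C.2, condition (b) holds for small $c_0$. The divergences sum to at most $Cc_0^5kn\theta^4\lambda^5=Cc_0^5k\le k/8$. The gap is $g\ge c\theta^2\lambda^2$.

*Case 3: the term $\theta^{7/8}n^{-3/8}$.* This term equals $\theta^2\lambda^3$ for $\lambda=(n\theta^3)^{-1/8}$. It dominates the second term, so $n\theta^{19}\ge1$ and $\lambda\le\theta^2$. It dominates the fourth term, which is $\theta^2\mu_{\min}^2$, so $\lambda\ge\mu_{\min}$. Use Family II with
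$$
w=\lceil\lambda/\mu_{\min}\rceil,\qquad M=w\lceil8C_0/\theta\rceil,\qquad A=C_0\lambda,\qquad a=c_0\theta\lambda ,
$$
where $C_0$ is a large absolute constant.

Then (6) holds, $w\mu\le4\lambda$, and $M\mu\le CC_0\lambda/\theta\le CC_0\theta$. For large $T$ we have $M\mu\le1$, $M\ge12w$ and $a\le A\le1/4$. By Lemma C.2, the left side of (b) is at most
$$
Ca^2A\,(1/C_0+C_0\theta).
$$
This is at most $g/8$ once $C_0$, and then $T$, is large enough. The divergences sum to at most $CC_0^3c_0^4kn\theta^3\lambda^8=CC_0^3c_0^4k$, which is at most $k/8$ for small $c_0$. The gap is $g\ge c\theta^2\lambda^3$.

*Case 4: the term $(\eta/\mu_{\min})^2$.* Use Family I with $w=1$ and $a=\eta/(8\mu_{\min})$. Then (6) holds. The last two columns of Lemma C.2 vanish, and $g\ge c(\eta/\mu_{\min})^2$.

In every case,
$$
g\ge\frac{c\min\{1,\mathcal R\}}{\log T}\ge\frac{c}{\sqrt{\mu_{\min}T}\,\log T},\qquad M\le\frac1{\mu_{\min}}\le\sqrt T .
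$$
Since $\mu_{\min}T\ge\sqrt T$, condition (d) holds for large $T$. Lemma C.1 proves the theorem. ∎

## Appendix D: Positivity Floor

*Proof of Proposition 3.2.* We use Sections C.1 and C.2. Constants may now depend on $\gamma$. Put
$$
d=\lceil8/\gamma\rceil,\qquad \mu=\sqrt\eta\,T^{-\gamma/4},\qquad M=\lceil6\mu/\eta\rceil .
$$
Then $\mu\in[1/T,1/2]$, $M\le7\sqrt T$ and $M\mu\le7T^{-\gamma/4}$.

In each cell, let $x_t=(1-T^{-\gamma/4})\min\{1,3\Phi_t\}$, where $\Phi_t$ follows the tent $\phi^M$. Set
$$
z_{t,j}=x_t\,(2\beta_j/d-1).
$$
The variables $\beta_j$ are independent across arms and cells. Under $\pi_0$, each is Binomial$(d,1/2)$ conditioned to be even. Under $\pi_i$, the variable $\beta_i$ is instead conditioned to be odd.

The drift in this period is at most $6\mu/M\le\eta$. Every mean is at least $\mu T^{-\gamma/4}=\sqrt{\eta T^{-\gamma}}\ge\mu_{\min}$, and $|\ell_{t,j}|\le\log T$.

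*Conditions (a) and (d).* The formula $\log u=\int_0^\infty(e^{-r}-e^{-ur})\,dr/r$ gives
$$
\begin{aligned}
g_t&=-2^{1-d}\sum_{b=0}^d(-1)^b\binom db\log\Big(1-x_t+\frac{2x_tb}{d}\Big)\\
&=2^{1-d}\int_0^\infty e^{-(1-x_t)r}\big(1-e^{-2x_tr/d}\big)^d\,\frac{dr}{r}\ \ge\ 0 .
\end{aligned}
$$
On at least a third of each cell, $x_t=1-T^{-\gamma/4}$. For these rounds, the range $d\le r\le T^{\gamma/4}$ contributes at least $c\log T$. Thus $g\ge c\log T$, and (d) follows.

*Condition (b).* The centered log-mean is at most $2\log T$ in absolute value, and $|\mathcal L_{<t}-1|\le se^s$. By (5), the left side of (b) is at most $CM\mu\log T$. This is at most $g/8$ for large $T$.

*Condition (c).* The even and odd laws have the same moments of every order below $d$, because $d$-th differences annihilate polynomials of lower degree. Only monomials with at least $d$ factors from arm $i$ therefore contribute to $\mathcal L_i-\mathcal L_0$. By (5),
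$$
\mathbb E_{\mathbb Q}|\mathcal L_i-\mathcal L_0|\le C(M\mu)^d\le CT^{-2}.
$$
Coupling the cells one at a time gives $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le C/T$.

Lemma C.1 now yields $\mathrm{NR}^\star_T\ge cg/\log T\ge c_\gamma$. ∎

## Appendix E: Auxiliary Lemma

The following bound for exponential weights needs only second moments. We include its proof for completeness.

**Lemma E.1.** Let $K\ge8L$. Suppose that in block $b$ of Algorithm 1, conditionally on the past and on $i=a$, the variable $Y$ has mean $u_{b,a}$ and second moment at most $\sigma^2$. Then for any fixed arm $i^\star$, with probability at least $1-2\delta/3$,
$$
\sum_{b=1}^K\Big(u_{b,i^\star}-\sum_ap_{b,a}u_{b,a}\Big)\le16\sigma\sqrt{kKL}.
$$

*Proof.* Condition on the past and drop the index $b$. Let $\bar p_a=W_a/\sum_{a'}W_{a'}$ and $\beta_a=\kappa^2\sigma^2/p_a$. The parameter choices give
$$
|\kappa u_a|\le\kappa\sigma\le1/4,\qquad \beta_a\le1/4,\qquad \bar p_a\le2p_a .
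$$
For all real $x$, we have $e^{\mathrm{clip}(x)}\le1+x+x^2$. Applying this to $\pm\kappa Y\mathbf 1\{a=i\}/p_a$ gives
$$
\mathbb E\exp\big(\pm\mathrm{clip}(\kappa Y\mathbf 1\{a=i\}/p_a)\big)\le\exp(\pm\kappa u_a+\beta_a). \tag{8}
$$

With the minus sign, (8) shows that $W_{i^\star}^{-1}\exp(\kappa\sum_bu_{b,i^\star})$, evaluated after each block, is a supermartingale starting at one.

With the plus sign, (8) bounds the expected factor by which $\sum_aW_a$ grows in one block by
$$
\sum_a\bar p_ae^{\kappa u_a+2\beta_a}\le1+\kappa\sum_a\bar p_au_a+6\sum_a\bar p_a\beta_a\le\exp\Big(\kappa\sum_a\bar p_au_a+\frac{12L}K\Big).
$$
The first inequality uses $e^y\le1+y+y^2$ for $|y|\le1$, together with $(\kappa u_a+2\beta_a)^2\le4\beta_a$. Hence the final value of $(\sum_aW_a)\exp(-\kappa\sum_{b,a}\bar p_{b,a}u_{b,a})$ has expectation at most $ke^{12L}$.

Apply Markov's inequality to both quantities at level $\delta/3$, and use $W_{i^\star}\le\sum_aW_a$. This gives
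$$
\kappa\sum_b\Big(u_{b,i^\star}-\sum_a\bar p_{b,a}u_{b,a}\Big)\le\log k+12L+2\log(3/\delta)\le14L .
$$
Replacing $\bar p$ by $p$ changes the sum by at most $2\xi\sigma K=8L\sigma\le2L/\kappa$. The total is at most $16L/\kappa=16\sigma\sqrt{kKL}$. ∎
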